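\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,algorithm,algpseudocode,cite}
\newcommand{\splitrl}{\textsf{SplitFedRL}}
\newcommand{\direct}{\textsf{DirectSolve}}
\newcommand{\feedback}{\textsf{FeedbackSolve}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tO}{\widetilde{\mathcal O}}

\begin{document}
\title{Federated Reinforcement Learning with a Generative Model at the Communication Cost of One Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{FedRL at the Communication Cost of One Policy}
\institute{}
\maketitle

\begin{abstract}
Federated reinforcement learning (FedRL) divides the sampling effort among $I$ agents, who must then communicate. For $S$ states, $A$ actions and effective horizon $H$, the best known sample-optimal method with a generative model uploads $\tO(ISAH)$ bits in total. We show that $\tO(S)$ bits, summed over all agents and rounds, suffice to learn an $\epsilon$-optimal policy. Up to logarithms this is the length of the policy itself, so no protocol can do better. Each agent draws $\tO(SAH^3/(I\epsilon^2)+SH^6)$ samples, which is the minimax rate with linear speedup plus a burn-in that does not grow polynomially with $A$, $I$ or $1/\epsilon$. The agents split the state-action pairs, accumulate Bellman residuals in an error memory, and transmit only the name and one scalar of a few randomly selected pairs. A simpler variant has no burn-in and uses $\tO(SH)$ bits. We also show that these savings are impossible under the usual synchronous sampling, where linear speedup requires $\widetilde\Omega(SA\min\{I,H^2/\epsilon^2\})$ bits whatever the compressor.

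\keywords{Federated Reinforcement Learning \and Communication Complexity \and Sparsification \and Error Feedback.}
\end{abstract}

\section{Introduction}

Consider a Markov decision process (MDP) with $S$ states, $A$ actions and effective horizon $H=1/(1-\gamma)$. Learning an $\epsilon$-optimal policy from a generative model takes $\widetilde\Theta(SAH^3/\epsilon^2)$ samples \cite{azar,sidford}. Federated reinforcement learning (FedRL) aims to divide this number by $I$, the number of agents. In existing methods every agent repeatedly uploads a $Q$-table, which is expensive in exactly the large environments that make collaboration attractive.

Beikmohammadi, Khirirat and Magn\'usson \cite{source} proposed to sparsify these uploads, either directly or with error feedback. Their experiments show large savings. Their error bounds, however, contain a term of at least $2\gamma H$, so they do not establish a saving at small $\epsilon$. Salgia and Chi \cite{salgia} later obtained the minimax sample complexity with linear speedup using $\tO(SAH)$ bits per agent. They proved a matching lower bound for algorithms that average local $Q$-learning iterates, and a recent monograph presents this pair of results as tight \cite{monograph}.

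The question behind \cite{source} is thus left open: \emph{how sparse can the communication be if the sample complexity must stay optimal?} The server has to end up with a policy, so about $S\log A$ bits are unavoidable. We show that the whole federation needs only a polylogarithmic factor more.

\paragraph{Contributions.}
\begin{itemize}\setlength\itemsep{0.4em}
\item \textbf{\splitrl.} Section~\ref{sec:alg} gives an algorithm in which each state-action pair is estimated accurately by only one agent. It has a direct compression option and an error-feedback option.
\item \textbf{Optimal total communication.} With error feedback, \splitrl{} uploads $\tO(S)$ bits in total and attains the minimax sample complexity with linear speedup, up to a burn-in of $\tO(SH^6)$ samples per agent (Theorem~\ref{thm:feedback}). This is our main result. With direct compression it uploads $\tO(SH)$ bits and has no burn-in (Theorem~\ref{thm:direct}).
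\item \textbf{Lower bounds for arbitrary protocols.} The bound $\tO(S)$ is optimal. If every agent samples every pair equally often, as in \cite{source,salgia}, linear speedup forces the average agent to upload nearly one bit per entry of the $Q$-table whenever $I\le H^2/\epsilon^2$ (Theorem~\ref{thm:lower}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Upper bounds, with logarithmic factors omitted. The first row is as reported in \cite{salgia}, without burn-in terms.}
\begin{tabular}{lccc}
\toprule
Method & Samples per agent & ~Bits, all agents~ & Rounds\\
\midrule
\textsf{Fed-DVR-Q} \cite{salgia} & $SAH^3/(I\epsilon^2)$ & $ISAH$ & $H$\\
Theorem~\ref{thm:direct} & $SAH^3/(I\epsilon^2)$ & $SH$ & $IH$\\
Theorem~\ref{thm:feedback} & $SAH^3/(I\epsilon^2)+SH^6$ & $S$ & $H^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\subsection{Single-agent RL Algorithms}
The minimax rate and the total-variance bound behind it are due to Azar et al.\ \cite{azar}. Variance reduction attains this rate without storing a model \cite{sidford,wainwright,truncated}. Our outer loop is taken from this line of work, and our direct option is a distributed form of its monotone value iteration.

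\subsection{Distributed and Federated RL Algorithms}
Linear speedup for federated $Q$-learning was shown in \cite{khodadadian,woo}. Recent extensions treat average rewards \cite{jiao} and adversarial agents \cite{maity}. These methods exchange whole tables. Compression with error feedback was analyzed for TD learning in \cite{mitra} and for $Q$-learning in \cite{source}. Bit lower bounds for one-round value estimation appear in \cite{ziomek}. Assigning different parts of a problem to different agents is an established idea, used for bandit arms in \cite{hillel} and for regions of an MDP in \cite{jin}.

\subsection{Communication-Efficient Learning Algorithms}
Our error-feedback option builds on the center-of-gravity method \cite{newman}. That method solves a distributed linear program in $S$ variables by exchanging $\tO(S)$ constraints \cite{vww}. It yields nearly linear communication when each constraint has a short description, as in bipartite matching \cite{blikstad}. A Bellman constraint, however, has $S$ coefficients, and no agent knows them. We send only its name and let each agent estimate it independently. The agents then disagree about the center, and the main work is to show that this does no harm. Our selection rule combines an error memory \cite{stich} with exponential reweighting of violated constraints, as in Clarkson's algorithm \cite{clarkson}. Our synchronous lower bound adapts the hide-and-seek arguments of \cite{shamir,braverman}.

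\subsection{Notation}
Inequalities between vectors are entrywise. The letters $c,C,C_0,C_1$ denote positive universal constants. We fix an accuracy $\epsilon\in(0,1]$ and a failure probability $\delta\in(0,1)$, and put
\[
N=SA,\qquad L=\Big\lceil C_0\ln\frac{2NH}{\epsilon\delta}\Big\rceil,\qquad \zeta=\frac1{1000\lceil H\rceil},
\]
with $C_0$ sufficiently large. The symbols $\tO$, $\widetilde\Omega$ and $\widetilde\Theta$ hide powers of $L$.

\section{Preliminaries and Background}

\subsection{Discounted Infinite-horizon MDP}
We index state-action pairs by $j\in\{1,\dots,N\}$. Pair $j$ belongs to state $s_j\in\mathcal S$. It has a known reward $r_j\in[-1,1]$ and an unknown next-state distribution $p_j$. Policies are deterministic and stationary. We write $V^\pi$ for the discounted value of $\pi$ and $V^\star$ for the optimal value. A policy is \emph{$\epsilon$-optimal} if $V^\pi\ge V^\star-\epsilon$.

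\subsection{RL with a Generative Model}
There are $I\le N$ agents. Each may request independent samples from any $p_j$ it chooses. The server has no samples. We call the sampling \emph{synchronous} if every agent draws the same fixed number of samples from every pair.

\subsection{Communication Cost}
In each round, any subset of the agents uploads messages, and the server then broadcasts. Every message is self-delimiting and starts with the round number and the index of its sender. The cost of a protocol is the total length of all uploads, including these headers. An agent that stays silent pays nothing.

In our protocols the server only repeats the uploads, so the broadcast is no longer than they are. We say that an agent \emph{posts} a message.

\section{\splitrl}\label{sec:alg}

Each pair is assigned to one agent, its \emph{owner}, so that every agent owns at most $\lceil N/I\rceil$ pairs. Algorithm~\ref{alg:outer} maintains a public policy $\pi$ and a public vector $W$ with $V^\star-\Delta\le W\le V^\pi$. It halves $\Delta$ in each epoch by solving the following problem.

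\begin{definition}[Refinement problem]\label{def:ref}
An MDP has transitions $p_j$, discount factor $\gamma$ and rewards $\rho_j\in\zeta\mathbb Z$, where $\rho_j$ is known only to the owner of $j$. Denote its values by $v^\pi$ and $v^\star$. A public policy $\pi_0$ satisfies $-1\le v^{\pi_0}\le v^\star\le1$. The task is to make public a policy $\pi$ and a vector $w$ with $v^\star-0.1\le w\le v^\pi$.
\end{definition}

\begin{algorithm}[t]
\caption{\splitrl}\label{alg:outer}
\begin{algorithmic}[1]
\State Set $W\equiv-H$ and $\Delta=2H$, and let $\pi$ be any fixed policy.
\While{$\Delta>\epsilon$}
\State The owner of each $j$ draws $n=\lceil C_1LH^3/\epsilon^2\rceil$ samples from $p_j$.
\State It computes the lower confidence bound $g_j$ on $p_j\cdot W$ of Lemma~\ref{lem:facts}(c).
\State It sets $\rho_j=(r_j+\gamma g_j-W(s_j))/\Delta$, rounded down to $\zeta\mathbb Z$.
\State Solve the refinement problem with $\pi_0=\pi$, obtaining a new $\pi$ and $w$.
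\State Set $W\gets W+\Delta w$ and then $\Delta\gets\Delta/2$.
\EndWhile
\State \Return $\pi$ and $W$.
\end{algorithmic}
\end{algorithm}

\subsection{Compression Options for \splitrl}

\paragraph{\direct.}
Start from $w_0\equiv-2$ and perform $K=\lceil H\ln1000\rceil$ sweeps. In sweep $k$, the owner of $j$ forms the empirical distribution $\hat p_j$ of $m_0=\lceil L/\zeta^2\rceil$ fresh samples. It computes $q_j=\rho_j+\gamma\hat p_j\cdot w_{k-1}-\zeta$, rounded down to $\zeta\mathbb Z$.

The agents then speak in turn, starting from $w_k=w_{k-1}$. An owner posts $(j,q_j)$ only if $q_j$ exceeds the current $w_k(s_j)$. In that case $w_k(s_j)$ becomes $q_j$ and $\pi(s_j)$ becomes the action of $j$. The output is $(\pi,w_K)$.

\begin{lemma}\label{lem:direct}
With probability at least $1-e^{-cL}$, \direct{} returns $(\pi,w)$ with $v^\star-0.01\le w\le v^\pi$ and uploads $\tO(SH)$ bits. It uses $\tO(H^3)$ samples per pair and $\mathcal O(IH)$ rounds.
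\end{lemma}

\paragraph{\feedback.}
The factor $H$ in Lemma~\ref{lem:direct} arises because a value may be raised in about $H$ small steps. The second option does not transmit intermediate values. It searches for $\tO(S)$ pairs that contain a good policy.

Let $\mathcal K=[-1,1]^S$. For $V\in\mathbb R^S$, define the Bellman residual and a seminorm by
\[
b_j(V)=\rho_j+\gamma p_j\cdot V-V(s_j),\qquad
\|V\|_j^2=V(s_j)^2+\sum_up_j(u)V(u)^2 .
\]
Let $\phi(x)$ equal $0$ for $x\le0$, $x^2/2$ for $0\le x\le1$, and $x-1/2$ for $x\ge1$. For a nonempty set $X$ of states, let $f_X(V)$ be the average of $V$ over $X$. A multiset $J$ of posted pairs defines the convex function
\begin{equation}\label{eq:energy}
F_J(V)=\Lambda f_X(V)+L\|V\|_2^2+\sum_{j\in J}\Big[\phi\big(b_j(V)/\zeta\big)+\kappa\|V\|_j^2\Big].
\end{equation}
The density proportional to $e^{-F_J}$ on $\mathcal K$ favors small vectors that satisfy the posted Bellman inequalities. An agent cannot evaluate $F_J$. It forms a private version $\widehat F_J$ by replacing $p_j$, separately for each element of $J$, with the empirical distribution of $m$ fresh samples. The parameters are
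\begin{gather*}
\kappa=10^{-6},\qquad \eta=\kappa\zeta/16,\qquad \Lambda=1000LS,\qquad M=1000\Lambda,\\
T=\lceil L/(\eta\zeta)\rceil,\qquad m=\lceil1100\,T/\zeta^2\rceil .
\end{gather*}

Algorithm~\ref{alg:feedback} gives the procedure. An owner adds the significant positive residuals of pair $j$ to a memory $e_j$, and posts $j$ at a rate that grows exponentially with $e_j$. The set $X$ holds the states whose value has not yet been certified.

\begin{algorithm}[t]
\caption{\feedback}\label{alg:feedback}
\begin{algorithmic}[1]
\State Let $R$ be the pairs used by $\pi_0$. Their owners post their rewards. Set $X=\mathcal S$.
\For{at most $L$ \emph{attempts}, while $X\ne\emptyset$}
\State Set $J=\emptyset$. For each $j$, its owner sets $e_j=0$ and draws a \emph{test batch} of $m_0$ samples.
\For{$t=1,\dots,T$}
\For{each agent $i$ \textbf{in parallel}}
\State Form a fresh $\widehat F_J$. Let $V_t^{(i)}$ be the mean of the density $\propto e^{-\widehat F_J}$ on $\mathcal K$.
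\For{each pair $j$ owned by $i$}
\State Compute $\hat b_j$, which is $b_j(V_t^{(i)})$ with $p_j$ estimated from the test batch.
\State Set $x_j=\hat b_j$ if $\hat b_j\ge4\zeta$, and $x_j=0$ otherwise.
\State Set $\lambda_j=\big(\exp(\eta e_j+\eta x_j)-\exp(\eta e_j)\big)/N$ and then $e_j\gets e_j+x_j$.
\State Post an independent $\mathrm{Poisson}(\lambda_j)$ number of copies of $(j,\rho_j)$.
\EndFor
\EndFor
\State Add all posts to $J$. If $|J|>M$, abandon this attempt.
\State Owners redraw the test batches of the pairs just posted.
\EndFor
\State Set $R\gets R\cup J$. Agent 1 privately runs \direct{} on the pairs in $R$ and obtains $(\pi,w)$.
\State It removes from $X$ each $s$ with $\frac1T\sum_tV_t^{(1)}(s)\le w(s)+0.04$, and posts $X$.
\EndFor
\State Agent 1 posts its last $(\pi,w)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:feedback}
With probability at least $1-e^{-cL}$, \feedback{} solves the refinement problem and uploads $\mathcal O(SL^3)$ bits. It uses $\tO(NH^2/I+SH^6)$ samples per agent and $\tO(H^2)$ rounds.
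\end{lemma}

\section{Convergence Analysis}

All proofs are in Appendix~\ref{app}.

\subsection{\splitrl{} with \direct}

\begin{theorem}\label{thm:direct}
With probability at least $1-\delta$, Algorithm~\ref{alg:outer} with \direct{} returns $(\pi,W)$ with $V^\star-\epsilon\le W\le V^\pi$, uploads $\tO(SH)$ bits in total, and uses $\tO(SAH^3/(I\epsilon^2))$ samples per agent.
\end{theorem}

\paragraph{Discussions on Theorem~\ref{thm:direct}:}
The sample complexity is minimax optimal with linear speedup for all $I\le SA$ and $\epsilon\le1$. The communication is smaller than that of \cite{salgia} by a factor of $IA$, up to logarithms. It is still a factor of $H$ above the length of a policy.

\subsection{\splitrl{} with \feedback}

\begin{theorem}\label{thm:feedback}
With probability at least $1-\delta$, Algorithm~\ref{alg:outer} with \feedback{} returns $(\pi,W)$ with $V^\star-\epsilon\le W\le V^\pi$ and uploads
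\[
\mathcal O\Big(S\ln^4\frac{2SAH}{\epsilon\delta}\Big)
\]
bits in total. It uses $\tO(H^2)$ rounds and $\tO\big(SAH^3/(I\epsilon^2)+SH^6\big)$ samples per agent.
\end{theorem}

\paragraph{Discussions on Theorem~\ref{thm:feedback}:}
First, the number of agents, the number of actions, the horizon and the accuracy affect the total communication at most logarithmically. Second, the average upload is $\tO(S/I)$ bits, so adding agents reduces both the samples and the bits per agent. Third, if silence were charged one bit per round, each agent would pay only $\tO(H^2)$ further bits, regardless of the size of the MDP.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $S,A\ge2$ and $H\ge32$. Suppose that on every MDP a protocol, with probability at least $0.9$, uploads at most $B$ bits and lets the server output an $\epsilon$-optimal policy. Shared randomness and unlimited broadcasts are allowed.
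\begin{enumerate}
\item[(a)] Then $B\ge(S-1)\log_2A-2$.
\item[(b)] Suppose also that sampling is synchronous, with $n$ samples per agent and pair. Put $\sigma^2=C(n+H)\epsilon^2\ln^2(2I)/H^3$. If $\sigma\le1/2$, then $B\ge cSA/\sigma^2-2$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Let $S,A\ge2$, $H\ge32$ and $I\le A/(H^3\epsilon^2)$. The total communication needed to learn an $\epsilon$-optimal policy with $\tO(SAH^3/(I\epsilon^2))$ samples per agent is $\widetilde\Theta(S)$ bits.
\end{corollary}

\paragraph{Discussions on Theorem~\ref{thm:lower}:}
Under synchronous sampling, linear speedup means $n=\tO(H^3/(I\epsilon^2))$. Part (b) then gives $B=\widetilde\Omega(SA\min\{I,H^2/\epsilon^2\})$, as soon as this minimum exceeds the hidden logarithmic factors. For such $I\le H^2/\epsilon^2$, no compressor, error memory or schedule of local epochs can therefore make the average upload polynomially smaller than $SA$. Theorems~\ref{thm:direct} and~\ref{thm:feedback} avoid this bound, and that of \cite{salgia}, because different agents sample different pairs.

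\section{Conclusion}
With a generative model, a federation can learn a near-optimal policy at the minimax rate, with linear speedup, while exchanging about as many bits as the policy contains. Synchronous sampling rules this out.

The horizon-free bound comes with a burn-in of $\tO(SH^6)$ samples per agent. Without a burn-in we obtain $\tO(SH)$ bits, and we do not know whether both guarantees can hold at once. Our results concern samples and bits only. \feedback{} uses exact means of log-concave densities, and we have not studied its running time or practical performance.

\begin{thebibliography}{99}
\bibitem{azar} Azar, M.G., Munos, R., Kappen, H.J.: Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning \textbf{91}, 325--349 (2013)
\bibitem{source} Beikmohammadi, A., Khirirat, S., Magn\'usson, S.: Compressed federated reinforcement learning with a generative model. arXiv:2404.10635 (2024)
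\bibitem{blikstad} Blikstad, J., van den Brand, J., Efron, Y., Mukhopadhyay, S., Nanongkai, D.: Nearly optimal communication and query complexity of bipartite matching. In: FOCS (2022)
\bibitem{bobkov} Bobkov, S.G., Ledoux, M.: From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. Geom. Funct. Anal. \textbf{10}, 1028--1052 (2000)
\bibitem{braverman} Braverman, M., Garg, A., Ma, T., Nguyen, H.L., Woodruff, D.P.: Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In: STOC (2016)
\bibitem{monograph} Chen, Y., Chi, Y., Fan, J., Li, G., Wei, Y., Yan, Y.: Statistical foundations of reinforcement learning: A non-asymptotic perspective. arXiv:2610.41903 (2026)
\bibitem{clarkson} Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM \textbf{42}, 488--499 (1995)
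\bibitem{hillel} Hillel, E., Karnin, Z., Koren, T., Lempel, R., Somekh, O.: Distributed exploration in multi-armed bandits. In: NeurIPS (2013)
\bibitem{jiao} Jiao, Y., Woo, J., Li, G., Joshi, G., Chi, Y.: Sample complexity of average-reward Q-learning: From single-agent to federated reinforcement learning. arXiv:2601.13642 (2026)
\bibitem{jin} Jin, H., Peng, Y., Zhang, L., Zhang, Z.: Federated control in Markov decision processes. arXiv:2405.04026 (2024)
\bibitem{truncated} Jin, Y., Karmarkar, I., Sidford, A., Wang, J.: Truncated variance reduced value iteration. In: NeurIPS (2024)
\bibitem{khodadadian} Khodadadian, S., Sharma, P., Joshi, G., Maguluri, S.T.: Federated reinforcement learning: Linear speedup under Markovian sampling. In: ICML (2022)
\bibitem{lovasz} Lov\'asz, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Structures \& Algorithms \textbf{30}, 307--358 (2007)
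\bibitem{maity} Maity, S., Mitra, A.: Robust federated Q-learning with almost no communication. arXiv:2609.20174 (2026)
\bibitem{maurer} Maurer, A., Pontil, M.: Empirical Bernstein bounds and sample variance penalization. In: COLT (2009)
\bibitem{mitra} Mitra, A., Pappas, G.J., Hassani, H.: Temporal difference learning with compressed updates: Error-feedback meets reinforcement learning. arXiv:2301.00944 (2023)
\bibitem{newman} Newman, D.J.: Location of the maximum on unimodal surfaces. J. ACM \textbf{12}, 395--398 (1965)
\bibitem{salgia} Salgia, S., Chi, Y.: The sample-communication complexity trade-off in federated Q-learning. In: NeurIPS (2024), arXiv:2408.16981
\bibitem{shamir} Shamir, O.: Fundamental limits of online and distributed algorithms for statistical learning and estimation. In: NeurIPS (2014)
\bibitem{sidford} Sidford, A., Wang, M., Wu, X., Yang, L.F., Ye, Y.: Near-optimal time and sample complexities for solving Markov decision processes with a generative model. In: NeurIPS (2018)
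\bibitem{stich} Stich, S.U., Cordonnier, J.B., Jaggi, M.: Sparsified SGD with memory. In: NeurIPS (2018)
\bibitem{vww} Vempala, S.S., Wang, R., Woodruff, D.P.: The communication complexity of optimization. In: SODA (2020)
\bibitem{wainwright} Wainwright, M.J.: Variance-reduced Q-learning is minimax optimal. arXiv:1906.04697 (2019)
\bibitem{woo} Woo, J., Joshi, G., Chi, Y.: The blessing of heterogeneity in federated Q-learning: Linear speedup and beyond. In: ICML (2023)
\bibitem{ziomek} Ziomek, J.K., Wang, J., Yang, Y.: Settling the communication complexity for distributed offline reinforcement learning. arXiv:2202.04862 (2022)
\end{thebibliography}

\appendix
\section{Proof of Main Results}\label{app}

We call an event \emph{negligible} if its probability is at most $e^{-cL}$. Since $C_0$ is large, a union of $\mathrm{poly}(N,H,L)$ negligible events is negligible.

\subsection{Useful lemmas}

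We use four published results.

\begin{lemma}\label{lem:facts}
\begin{enumerate}
\item[(a)] \emph{(Gr\"unbaum's inequality \cite{lovasz}.)} Under a log-concave density, every halfspace containing the mean has probability at least $1/e$.
\item[(b)] \emph{(Concentration \cite{bobkov}.)} Let $\|\cdot\|$ be a Euclidean norm. Let $\nu\propto e^{-F}$ on a convex body, where $F-\|\cdot\|^2/2$ is convex. If $G$ is $\ell$-Lipschitz in this norm, then $\ln\E_\nu e^{G-\E_\nu G}\le\ell^2/2$.
\item[(c)] \emph{(Empirical Bernstein bound \cite{maurer}.)} Let $Y$ have standard deviation $\sigma$ and lie in a known interval of length $D$. From $n\ge2$ samples one can compute $g$ such that, outside a negligible event, $0\le\E Y-g\le C(\sigma\sqrt{L/n}+DL/n)$.
\item[(d)] \emph{(Total variance \cite{azar,sidford}.)} Let $P^\pi$ be the transition matrix of a policy $\pi$, and let $\sigma^\pi(s)$ be the standard deviation of $V^\pi$ under $P^\pi(s,\cdot)$. Then $\|\gamma(\mathrm{Id}-\gamma P^\pi)^{-1}\sigma^\pi\|_\infty\le CH^{3/2}$.
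\end{enumerate}
\end{lemma}

The remaining lemmas concern one attempt of Algorithm~\ref{alg:feedback}. Since $b_j(v^\star)\le0$ and $v^\star\in\mathcal K$, we have $\rho_j\le2$ and hence $0\le x_j\le4$.

The \emph{history} of a round consists of everything drawn before it, including the current test batches. At the start of a round, put $\omega_j=\exp(\eta e_j)/N$. Then $\omega_j-1/N$ is the sum of the earlier values of $\lambda_j$, and in the current round
\begin{equation}\label{eq:lambda}
\lambda_j\le2\eta x_j\omega_j .
\end{equation}
Let $Z_J$ be the average of $e^{-F_J}$ over $\mathcal K$. Let $\nu\propto e^{-F_J}$ be the corresponding density, and let $\overline V$ be its mean. No agent knows these quantities. Lemma~\ref{lem:facts}(b) applies to $\nu$ with the norm
\[
\|V\|_J^2=2L\|V\|_2^2+2\kappa\sum_{j\in J}\|V\|_j^2 .
\]
Given the history, the vectors $V_t^{(1)},\dots,V_t^{(I)}$ have the same distribution.

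\begin{lemma}[Private means]\label{lem:close}
$\E\big[\|V_t^{(i)}-\overline V\|_J^2\mid\text{history}\big]\le11|J|/(m\zeta^2)$.
\end{lemma}
\begin{proof}
Put $D=\widehat F_J-F_J$ and $y=|J|/(m\zeta^2)$, and fix $V\in\mathcal K$. The estimate of $\|V\|_j^2$ is unbiased. The estimate of $b_j(V)$ is unbiased with variance at most $1/m$. Since $\phi$ is convex and $\phi'$ is $1$-Lipschitz,
\begin{equation}\label{eq:bias}
0\le\E D(V)\le y/2 .
\end{equation}
Changing one of the $m|J|$ samples changes $D(V)$ by at most $3/(m\zeta)$. The bounded-differences inequality therefore gives $\E e^{-2D(V)}\le e^{4.5y}$.

Let $\hat\nu\propto e^{-\widehat F_J}$. By Jensen's inequality,
\[
\mathrm{KL}(\hat\nu\|\nu)\le\ln\E_\nu\Big(\frac{d\hat\nu}{d\nu}\Big)^2
=\ln\E_\nu e^{-2D}-2\ln\E_\nu e^{-D}\le\ln\E_\nu e^{-2D}+2\E_\nu D .
\]
Averaging over the samples yields $\E\,\mathrm{KL}(\hat\nu\|\nu)\le5.5y$.

Finally, let $d=\|V_t^{(i)}-\overline V\|_J$. The function $G(V)=\langle V_t^{(i)}-\overline V,V\rangle_J$ is $d$-Lipschitz. The variational formula for relative entropy and Lemma~\ref{lem:facts}(b) give $d^2=\E_{\hat\nu}G-\E_\nu G\le\mathrm{KL}(\hat\nu\|\nu)+d^2/2$. \qed
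\end{proof}

\begin{lemma}[Remaining mass]\label{lem:mass}
Let $v\in\mathcal K$ satisfy $b_j(v)\le0$ for all $j\in J$. Then
\begin{equation}\label{eq:mass}
-\ln Z_J\le\Lambda\big(f_X(v)+0.0025\big)+3\kappa|J| .
\end{equation}
If moreover $|J|\le M$ and $v$ is determined by the history, then
\[
\E\big[f_X(V_t^{(i)})\mid\text{history}\big]\le f_X(v)+0.006 .
\]
\end{lemma}
\begin{proof}
Let $\theta=\kappa\zeta/4$ and $\mathcal K'=(1-\theta)v+\theta\mathcal K$. This subset of $\mathcal K$ has relative volume $\theta^S\ge e^{-LS}$. Each $V\in\mathcal K'$ has $\|V-v\|_\infty\le2\theta$, so $b_j(V)\le\kappa\zeta$ for $j\in J$. Hence
\[
F_J(V)\le\Lambda\big(f_X(v)+2\theta\big)+LS+3\kappa|J|\qquad\text{on }\mathcal K' .
\]
By Jensen's inequality, $-\ln Z_J$ is at most $LS$ plus the average of $F_J$ over $\mathcal K'$. As $2LS=0.002\Lambda$, this proves \eqref{eq:mass}.

Define $\widehat Z_J$ from $\widehat F_J$ in the same way. The same argument and \eqref{eq:bias} bound $\E[-\ln\widehat Z_J]$ by the right side of \eqref{eq:mass} plus $|J|/(2m\zeta^2)$. For $|J|\le M$ this is at most $\Lambda(f_X(v)+0.006)$. On the other hand,
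\[
\Lambda f_X(V_t^{(i)})\le\E_{\hat\nu}\widehat F_J\le-\ln\widehat Z_J .
\]
The first inequality holds because the other terms of \eqref{eq:energy} are nonnegative. The second says that the relative entropy of $\hat\nu$ to the uniform distribution is nonnegative. \qed
\end{proof}

\begin{lemma}[Typical events]\label{lem:events}
Put $c_j(u)=\mathbf 1[u=s_j]+p_j(u)$. Outside a negligible event, the following hold.
\begin{enumerate}
\item[(E1)] In every round, each pair $j$ and its owner $i$ satisfy $|\hat b_j-b_j(V_t^{(i)})|\le\zeta$.
\item[(E2)] Before and after every round, $\sum_{j=1}^N\omega_jc_j(u)\le2\sum_{j\in J}c_j(u)+L$ for all $u\in\mathcal S$.
\item[(E3)] If the attempt is completed, then $\|U^{(i)}-U^\circ\|_\infty\le\zeta/2$ for all $i$, where $U^{(i)}=\frac1T\sum_tV_t^{(i)}$ and $U^\circ=\frac1T\sum_t\E[V_t^{(1)}\mid\text{history}]$.
\end{enumerate}
\end{lemma}
\begin{proof}
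(E1) Fix $j$ and $t_0\le t$. Consider a modified run, with the same randomness, in which $j$ is never posted from round $t_0$ on. Its vector $V_t^{(i)}$ is independent of a test batch of $j$ first used in round $t_0$. By Hoeffding's inequality, that batch has error above $\zeta$ on this vector with probability at most $2e^{-L/2}$. If the true run still uses the batch in round $t$, then $j$ was not posted in rounds $t_0,\dots,t-1$, so the two runs have the same $V_t^{(i)}$. Take a union bound over $j,t_0,t$.

(E2) Fix $u$ and abbreviate $c_j=c_j(u)\in[0,2]$. By the Poisson moment generating function,
\[
\exp\Big(\sum_{j=1}^N(\omega_j-1/N)(1-e^{-c_j/2})-\sum_{j\in J}c_j/2\Big)
\]
is a martingale with mean one. By the maximal inequality, it ever exceeds $e^{L/5}$ with probability at most $e^{-L/5}$. Now use $1-e^{-c_j/2}\ge c_j/4$ and $\sum_jc_j/N\le2$.

(E3) The conditional mean of $V_t^{(i)}$ does not depend on $i$, and $T\zeta^2\ge L$. Apply the Azuma--Hoeffding inequality to each agent and state, stopping the martingale if the attempt is abandoned. \qed
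\end{proof}

We record two consequences of the inequality in (E2). Summing it over $u$ gives
\begin{equation}\label{eq:total}
\sum_{j=1}^N\omega_j\le3M\qquad\text{whenever }|J|\le M .
\end{equation}
Multiplying it by $V(u)^2$ and summing gives $\sum_j\omega_j\|V\|_j^2\le\|V\|_J^2/\kappa$. Since $(b_j(V)-b_j(V'))^2\le2\|V-V'\|_j^2$, we obtain
\begin{equation}\label{eq:dominate}
\sum_{j=1}^N\omega_j\big(b_j(V)-b_j(V')\big)^2\le\frac2\kappa\|V-V'\|_J^2 .
\end{equation}
Thus the pairs already posted control the residuals of the pairs likely to be posted next.

Call a pair \emph{sound} in a round if $x_j>0$ and $b_j(\overline V)\ge x_j/2$. Let $\lambda^+$ be the sum of $\lambda_j$ over the sound pairs. The next lemma shows that simultaneous posts by different agents do not duplicate each other's effect.

\begin{lemma}[Progress]\label{lem:progress}
Suppose that \eqref{eq:dominate} holds at the start of a round, and let $J'$ be the multiset after it. Conditionally on the history and on all $V_t^{(i)}$,
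\[
\E[\ln Z_J-\ln Z_{J'}]\ge\lambda^+/20 .
\]
\end{lemma}
\begin{proof}
For sound $j$, let $h_j(V)$ be $4b_j(V)/x_j-1$ clipped to $[0,1]$. Put $G=\sum_{\text{sound}}\lambda_jh_j$.

If $h_j(V)>0$, then $b_j(V)\ge(1+h_j(V))\zeta$, because $x_j\ge4\zeta$. Hence $\phi(b_j/\zeta)\ge h_j$ everywhere. Also, $h_j=1$ on the halfspace $\{b_j\ge b_j(\overline V)\}$. Lemma~\ref{lem:facts}(a) therefore gives $\E_\nu G\ge\lambda^+/e$.

By \eqref{eq:lambda}, we have $16\lambda_j/x_j^2\le8\eta\omega_j/\zeta=\kappa\omega_j/2$. The Cauchy--Schwarz inequality and \eqref{eq:dominate} now give
\[
|G(V)-G(V')|^2\le\lambda^+\sum_{\text{sound}}\frac{16\lambda_j}{x_j^2}\big(b_j(V)-b_j(V')\big)^2\le\lambda^+\|V-V'\|_J^2 .
\]
Every post adds a nonnegative term to $F_J$. Averaging over the Poisson counts and applying Lemma~\ref{lem:facts}(b) to $-G/2$, we get
\[
\E\frac{Z_{J'}}{Z_J}\le\E_\nu\exp\Big(-\sum_{\text{sound}}\lambda_j(1-e^{-h_j})\Big)\le\E_\nu e^{-G/2}\le\exp\Big(-\frac{\lambda^+}{2e}+\frac{\lambda^+}8\Big).
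\]
The last expression is at most $e^{-\lambda^+/20}$. Jensen's inequality completes the proof. \qed
\end{proof}

\begin{lemma}[Few posts]\label{lem:few}
An attempt is abandoned with probability at most $1/5$.
\end{lemma}
\begin{proof}
Stop the attempt before the first round at whose start $|J|>M$ or the inequality in (E2) fails, or after round $T$ if there is no such round. Let $J^\sharp$ be the multiset at that time. Then $\E|J^\sharp|$ is the expected sum of all $\lambda_j$ over the executed rounds. By \eqref{eq:lambda} and \eqref{eq:total}, each such round has $\sum_j\lambda_j\le24\eta M\le M$. We split the sum into three parts.

\emph{Sound pairs.} We have $\ln Z_\emptyset\le\Lambda$. Together with \eqref{eq:mass} for $v=v^\star$, this gives $\ln Z_\emptyset-\ln Z_{J^\sharp}\le3\Lambda+3\kappa|J^\sharp|$. By Lemma~\ref{lem:progress}, sound pairs contribute at most $60\Lambda+60\kappa\,\E|J^\sharp|$.

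\emph{Other pairs whose test error is at most $\zeta$.} Let $j$ be such a pair with $x_j>0$ and owner $i$. Put $d_j=b_j(V_t^{(i)})-b_j(\overline V)$. Then
\[
d_j\ge x_j-\zeta-x_j/2\ge x_j/4\ge\zeta ,
\]
so $\lambda_j\le8\eta\omega_jd_j^2/\zeta=\kappa\omega_jd_j^2/2$. We bound the contribution by summing this over all $N$ pairs. Given the history, $\omega_j$ is fixed, and the distribution of $d_j$ does not change if $V_t^{(i)}$ is replaced by $V_t^{(1)}$. By \eqref{eq:dominate} and Lemma~\ref{lem:close}, the expected contribution of a round is at most
\[
\frac\kappa2\,\E\sum_{j=1}^N\omega_j\big(b_j(V_t^{(1)})-b_j(\overline V)\big)^2\le\E\|V_t^{(1)}-\overline V\|_J^2\le\frac{11M}{m\zeta^2}\le\frac{M}{100T}.
\]
This bound does not depend on the number of agents. Over $T$ rounds it sums to $10\Lambda$.

\emph{Pairs whose test error exceeds $\zeta$.} They contribute at most $TM$ times the probability that (E1) fails, which is at most $1$ in total.

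Altogether $(1-60\kappa)\E|J^\sharp|\le70\Lambda+1$, so $\E|J^\sharp|\le100\Lambda=M/10$. If the attempt is abandoned, then $|J^\sharp|>M$ or (E2) fails. Markov's inequality gives the claim. \qed
\end{proof}

For a set $R$ containing the pairs of $\pi_0$, let $v_R$ be the optimal value when only pairs in $R$ may be used. It increases with $R$, lies between $v^{\pi_0}$ and $v^\star$, and satisfies $b_j(v_R)\le0$ for $j\in R$.

\begin{lemma}[Certificate]\label{lem:cert}
Suppose that an attempt is completed and (E1)--(E3) hold. Then, for the updated set $R$,
\[
U^{(1)}\ge v^\star-0.008\qquad\text{and}\qquad f_X(U^{(1)}-v_R)\le0.007 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:total}, the final memories satisfy $\eta e_j\le\ln(3MN)\le L$, so $e_j/T\le\zeta$. Let $i$ own $j$. By (E1), $b_j(V_t^{(i)})\le x_j+5\zeta$ in every round. As $b_j$ is affine, $b_j(U^{(i)})\le6\zeta$.

By (E3), $\|U^{(1)}-U^{(i)}\|_\infty\le\zeta$, so $b_j(U^{(1)})\le8\zeta$ for every $j$. Summing these inequalities with discounting along an optimal policy gives $v^\star\le U^{(1)}+8\zeta H$. This is the first claim.

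For the second, apply Lemma~\ref{lem:mass} in each round with $v=v_{R\cup J}$, using the current $R$ and $J$. Each of these vectors is at most the final $v_R$. Hence $f_X(U^\circ)\le f_X(v_R)+0.006$, and (E3) finishes the proof. \qed
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:direct}}
We use induction over the sweeps. If $-2\le w_{k-1}\le v^\star$, then by Hoeffding's inequality, outside a negligible event,
\[
\rho_j+\gamma p_j\cdot w_{k-1}-3\zeta\le q_j\le\rho_j+\gamma p_j\cdot w_{k-1}\qquad\text{for all }j .
\]
It follows that $w_{k-1}\le w_k\le v^\star$ and $\|v^\star-w_k\|_\infty\le\gamma\|v^\star-w_{k-1}\|_\infty+3\zeta$. Thus $\|v^\star-w_K\|_\infty\le3\gamma^K+3\zeta H\le0.01$.

In particular, every state has been raised from $-2$. If $j$ is the last pair that raised $s$, monotonicity gives $w_K(s)\le\rho_j+\gamma p_j\cdot w_K$. Hence $w_K\le v^\pi$.

Each post raises an entry by at least $\zeta$, so there are at most $3S/\zeta$ posts of $\mathcal O(L)$ bits each. Each pair uses $Km_0=\tO(H^3)$ samples, and there are $IK$ rounds. \qed

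\subsubsection{Proof of Lemma~\ref{lem:feedback}}
Outside a negligible event, (E1)--(E3) hold in every attempt, and each private run of \direct{} gives $v_R-0.01\le w\le v^\pi\le v_R$.

\emph{Termination.} Consider a completed attempt. By Lemma~\ref{lem:cert}, the vector $U^{(1)}-v_R+0.008$ is nonnegative and has average at most $0.015$ on $X$. It is therefore at most $0.03$ on at least half of $X$. There $U^{(1)}\le w+0.032$, so these states are removed. Thus $\log_2S+1$ completed attempts empty $X$. Lemma~\ref{lem:few} holds conditionally on all earlier attempts. By a Chernoff bound, $L$ attempts suffice outside a negligible event.

\emph{Accuracy.} When $s$ is removed,
\[
v^\star(s)\le U^{(1)}(s)+0.008\le w(s)+0.048\le v_R(s)+0.048 .
\]
Since $R$ only grows, the final output satisfies $v^\star-0.058\le w\le v^\pi$.

\emph{Cost.} Before its last round, an attempt has at most $M$ posts. The number of posts in any round is Poisson with mean at most $M$, so it is at most $3M$ outside a negligible event. Every posted reward lies in $[-2,2]\cap\zeta\mathbb Z$, so a post has $\mathcal O(L)$ bits including its header. All other messages have $\mathcal O(SL)$ bits per attempt. The total is $\mathcal O(L^2M)=\mathcal O(SL^3)$ bits in $\mathcal O(LT)$ rounds.

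In one attempt, an agent draws at most $(\lceil N/I\rceil+M)m_0$ samples for its tests and $TMm=\tO(SH^6)$ samples for the functions $\widehat F_J$. Agent 1 draws another $\tO(SH^3)$, because $|R|\le S+LM$. \qed

\subsection{Proof of Theorems~\ref{thm:direct} and~\ref{thm:feedback}}
The invariant $V^\star-\Delta\le W\le V^\pi$ holds initially. Assume it at the start of an epoch, so that $\|W\|_\infty\le3H$. By Lemma~\ref{lem:facts}(c), outside a negligible event,
\[
\Delta\rho_j=r_j+\gamma p_j\cdot W-W(s_j)-\xi_j,\qquad
0\le\xi_j\le C\Big(\gamma\sigma_j(W)\sqrt{\tfrac Ln}+\tfrac{HL}n\Big)+\Delta\zeta ,
\]
where $\sigma_j(W)$ is the standard deviation of $W$ under $p_j$. For every policy $\mu$, telescoping gives
\[
\Delta v^\mu=V^\mu-W-(\mathrm{Id}-\gamma P^\mu)^{-1}\xi^\mu\le V^\mu-W ,
\]
where $\xi^\mu$ lists the entries of $\xi$ used by $\mu$.

Let $\mu$ be $\pi$ or an optimal policy of the original MDP. Then $\|W-V^\mu\|_\infty\le\Delta$, so $\sigma_j(W)\le\sigma_j(V^\mu)+\Delta$. By Lemma~\ref{lem:facts}(d),
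\[
\|(\mathrm{Id}-\gamma P^\mu)^{-1}\xi^\mu\|_\infty\le C\Big((H^{3/2}+H\Delta)\sqrt{\tfrac Ln}+\tfrac{H^2L}n\Big)+\frac\Delta{1000}\le\frac\Delta{10},
\]
because $\epsilon\le\min\{1,\Delta\}$ and $C_1$ is large. Hence $-0.1\le v^\pi\le v^\star\le1$, as Definition~\ref{def:ref} requires, and $\Delta v^\star\ge V^\star-W-\Delta/10$.

Any solution $(\pi',w)$ of the refinement problem therefore satisfies
\[
V^\star-\Delta/5\le W+\Delta w\le W+\Delta v^{\pi'}\le V^{\pi'} ,
\]
which restores the invariant. There are $\mathcal O(L)$ epochs, so the total failure probability is at most $\delta$. In each epoch an agent draws $\lceil N/I\rceil n=\tO(SAH^3/(I\epsilon^2))$ samples to compute its rewards $\rho_j$. Adding the costs of Lemma~\ref{lem:direct} proves Theorem~\ref{thm:direct}, and adding those of Lemma~\ref{lem:feedback} proves Theorem~\ref{thm:feedback}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
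We use instances of the type introduced in \cite{azar}. One state is absorbing with reward $0$. Every action at another state has reward $1$, and either stays there or moves to the absorbing state. An \emph{ordinary} action stays with probability $\gamma$. A \emph{good} action stays with probability $\gamma+\theta$, where $\theta=16\epsilon/H^2\le1/(2H)$.

The two resulting values differ by at least $\gamma\theta/(1-\gamma^2)^2\ge2\epsilon$. So if a state has exactly one good action, every $\epsilon$-optimal policy selects it.

\paragraph{Part (a).}
Choose one good action uniformly at each non-absorbing state. For fixed random coins, transcripts of at most $B$ bits lead to fewer than $2^{B+1}$ outputs. Hence $0.9\le2^{B+1}/A^{S-1}$.

\paragraph{Part (b).}
Let $\mathbf P_0$ be the law of the data when all actions are ordinary. Let $\mathbf P_j$ be the law when only the non-absorbing pair $j$ is good. Order the messages within each round and cut the transcript after $B+1$ bits. We regard all random coins as part of the transcript, at no cost.

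\emph{Step 1: bounded likelihood ratios.} Let $\ell_{ij}$ be the likelihood ratio, good against ordinary, of agent $i$'s samples of pair $j$. Under either law, $\ln\ell_{ij}$ is a sum of $n$ independent terms. Each term has size $\mathcal O(\epsilon/H)$, and its mean and second moment are $\mathcal O(\epsilon^2/H^3)$. By Bernstein's inequality and the definition of $\sigma$, the event $|\ell_{ij}-1|>\sigma$ has probability at most $1/(200I)$ under either law.

Let $y_{ij}$ be $\ell_{ij}-1$ clipped to $[-\sigma,\sigma]$ and then centered under $\mathbf P_0$. Let $\widetilde{\mathbf P}_j$ have density $\prod_i(1+y_{ij})$ with respect to $\mathbf P_0$. Each agent's law changes by at most $1/(100I)$ in total variation, so $\widetilde{\mathbf P}_j$ is within $0.01$ of $\mathbf P_j$.

\emph{Step 2: a short transcript says little about most pairs.} For fixed coins, the data that produce a given transcript form a product set $\prod_i\mathcal D_i$. Put $a_{ij}=\E_0[y_{ij}\mid\mathcal D_i]$. Under $\mathbf P_0$, the $y_{ij}$ are independent and centered, and each lies in an interval of length $2\sigma$. Jensen's inequality and Hoeffding's lemma give, for every real vector $z$,
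\[
\sum_jz_ja_{ij}\le\ln\frac1{\mathbf P_0(\mathcal D_i)}+\frac{\sigma^2\|z\|_2^2}2 .
\]
Take $z_j=a_{ij}/\sigma^2$, sum over $i$, and average over transcripts. Given the coins, the transcript has entropy at most $B+2$. Therefore
\begin{equation}\label{eq:budget}
\sum_j\tau_j\le2\sigma^2(B+2),\qquad\text{where }\tau_j=\E_0\sum_ia_{ij}^2 .
\end{equation}

\emph{Step 3: most pairs must be detectable.} The likelihood ratio of the transcript under $\widetilde{\mathbf P}_j$ against $\mathbf P_0$ is $\prod_i(1+a_{ij})$. The product over any subset of the agents is also a likelihood ratio, and so has mean one. It follows that $\E_0a_{ij}=0$ and $\E_0a_{ij}a_{kj}=0$ for $i\ne k$. Thus $\E_0(\sum_ia_{ij})^2=\tau_j$.

Suppose that $\tau_j\le1/2000$. By Markov's inequality, with $\mathbf P_0$-probability at least $0.9$ we have both $|\sum_ia_{ij}|\le0.1$ and $\sum_ia_{ij}^2\le0.01$. On this event the likelihood ratio is at least $e^{-0.11}\ge0.89$. The laws of the transcript under $\mathbf P_0$ and $\mathbf P_j$ are then within $1-0.9\cdot0.89+0.01<0.21$ in total variation.

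Under $\mathbf P_j$ the output selects $j$ with probability at least $0.9$. It therefore selects $j$ with probability above $1/2$ under $\mathbf P_0$. This can hold for at most one action per state. Hence at least $(S-1)(A-1)\ge SA/4$ pairs have $\tau_j>1/2000$, and \eqref{eq:budget} gives the claim. \qed

\end{document}
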